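# Version Spaces and Forced Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The concepts that fit a labeled sample form its version space. Hirsh, Mishra, and Pitt [HMP04] proved that five problems about version spaces are either all tractable or all intractable: consistency, collapse, prediction, subset testing, and equivalence testing. This paper gives a simpler proof. Whether a sample forces the label of an example can be read both as a collapse test and as an equivalence test, and these two readings link the five problems in a cycle of one-step reductions. We also replace the longest argument of [HMP04], the $\Omega(n!\,2^n)$ lower bound on the boundary sets of 1-decision lists, by a short direct one.

## 1 Introduction

A learner that has seen a sample, but has not yet identified the target concept, may still want to know what the sample implies. Mitchell [Mit82] studied this question through the *version space*, the set of concepts that fit the sample. He stored it as two *boundary sets*, its maximally general and its maximally specific members. Haussler [Hau88] showed that this can take exponential space even for monotone conjunctions.

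Hirsh, Mishra, and Pitt [HMP97, HMP04] showed that the basic operations need no such representation. Their main theorem [HMP04, Theorem 4.1] says that collapse testing, prediction, subset testing, and equivalence testing are each tractable exactly when one can efficiently decide whether some concept fits a sample. Their proof, the simplest proof of the full statement known to us, compares consistency with each of the other problems in both directions. It verifies prediction in four cases. It then obtains subset testing from prediction, with a separate check for emptiness and a second case analysis. Two of the converses use an artificially empty version space.

This paper shows that those steps can be dropped. Say that a sample *forces* a label on an example if every concept that fits the sample assigns that label. A label is forced exactly when adding the opposite label collapses the version space, and also exactly when adding the label itself changes nothing. Subset testing and prediction ask only which labels are forced. So collapse tests give a subset test, and equivalence tests give a prediction. The other links of the cycle are immediate.

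The ingredients are old. Trying the opposite label is the idea behind the prediction algorithm of [HMP04]. Smirnov, Sprinkhuizen-Kuyper, and Nalbantov [SSN04] also predict by means of emptiness tests. In logic this is proof by refutation; Darwiche and Marquis [DM02, Sections 4 and 5] describe how consistency tests decide entailment of a clause, and how equivalence is then checked clause by clause. The original proof is already elementary, and the contribution here is a shorter arrangement of these ideas.

The saving is larger for the other proof that we revisit. To show that boundary sets can fail where consistency succeeds, [HMP04, Theorem 3.1] gives a small sample whose two boundary sets, over 1-decision lists, are both very large. The proof uses a characterization of these lists due to Eiter, Ibaraki, and Makino [EIM02], and follows DNF and CNF expansions through a sequence of projections. Our proof needs only the definition of a decision list.

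Section 2 fixes notation. Section 3 states the bound on boundary sets, which is proved in the appendix. Section 4 proves the main theorem and does not depend on Section 3. Section 5 shows that the resulting subset test uses the fewest possible consistency calls. None of the proofs relies on a cited result.

## 2 Definitions and Notation

**Concepts.** An *example* is a point of $X=\{0,1\}^m$. A *concept* is a subset $c\subseteq X$, identified with its indicator function; it *accepts* its members and *rejects* the other examples. A *concept class* $C$ is any set of concepts.

**Version Spaces.** A *sample* is a set $D$ of pairs $(x,b)$ with $x\in X$ and $b\in\{0,1\}$. It may contain the same example with both labels. Its *version space* is
$$C_D=\{c\in C : c(x)=b \text{ for all } (x,b)\in D\}.$$
Positive examples $P$ and negative examples $N$ give the sample $(P\times\{1\})\cup(N\times\{0\})$, whose version space is written $C_{P,N}$ in [HMP04].

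**Definition 2.1** *A sample $D$* forces *$(x,b)$ if $c(x)=b$ for every $c\in C_D$.*

Thus $D$ forces both $(x,0)$ and $(x,1)$ exactly when $C_D$ is empty.

**Definition 2.2** *For a class $C$, samples $D$ and $E$, and an example $x$:*

- Consistency *asks whether $C_D\neq\emptyset$.*
- Collapse testing *asks whether $C_D=\emptyset$.*
- Prediction *asks which of $(x,0)$ and $(x,1)$ are forced by $D$. The answer is written "$\emptyset$" (both), "$+$" (only $(x,1)$), "$-$" (only $(x,0)$), or "?" (neither).*
- Subset testing *asks whether $C_D\subseteq C_E$.*
- Equivalence testing *asks whether $C_D=C_E$.*

These are the five problems of [HMP04]; in particular, prediction computes the four-valued function called *classify* there. *Efficient* means deterministic and polynomial in the input length, which we take to be at least $m$. The proof reads the same if input size is measured by counting examples.

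**Boundary Sets and Decision Lists.** The *boundary sets* $G$ and $S$ consist of the maximal and the minimal members of $C_D$ under inclusion. A *1-decision list* [Riv87] is a sequence of rules $(\ell,b)$, where $\ell$ is a variable or its negation and $b$ is a bit, followed by a default bit. We regard the default as a rule whose test is always true. An example receives the bit of the first rule whose test it satisfies.

## 3 Large Boundary Sets

We use the sample of [HMP04], over the $4n$ variables $u_i,v_i,x_i,y_i$ with $1\le i\le n$. For each $i$ it has two examples:

- The positive example $p_i$ sets $u_i$, $v_i$, and all the $x$- and $y$-variables to 1, and the rest to 0.
- The negative example $q_i$ sets $x_i$, $y_i$, and all the $u$- and $v$-variables to 0, and the rest to 1.

**Theorem 3.1 ([HMP04])** *For this sample and the class of 1-decision lists,*
$$|G|=|S|\ge n!\,2^{n-1}.$$
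*In particular, both boundary sets have size $\Omega(n!\,2^n)$.*

The proof is in Appendix A. Consistency for 1-decision lists is efficiently decidable [Riv87], so by the next theorem all five problems are tractable for this class, despite the size of its boundary sets.

## 4 Forced Labels are Enough

**Theorem 4.1 ([HMP04])** *For any concept class $C$, if one of the following problems has an efficient algorithm, then all of them do:*

(i) *consistency;*

(ii) *collapse testing;*

(iii) *prediction;*

(iv) *subset testing;*

(v) *equivalence testing.*

**Proof:** The set $C_D$ is the disjoint union of $C_{D\cup\{(x,b)\}}$ and $C_{D\cup\{(x,1-b)\}}$. Hence
$$D \text{ forces } (x,b)\iff C_{D\cup\{(x,1-b)\}}=\emptyset\iff C_{D\cup\{(x,b)\}}=C_D. \tag{1}$$

**(i) ⇒ (ii)** Negate the answer.

**(ii) ⇒ (iv)** The inclusion $C_D\subseteq C_E$ says that $D$ forces every pair in $E$. By (1), each pair takes one collapse test.

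**(iv) ⇒ (v)** Test both inclusions.

**(v) ⇒ (iii)** By (1), two equivalence tests tell which of $(x,0)$ and $(x,1)$ are forced.

**(iii) ⇒ (i)** Predict any example. The answer differs from "$\emptyset$" exactly when $C_D\ne\emptyset$.

Each reduction makes at most linearly many calls on inputs of linear size, so each preserves efficiency. □

The first, third, and fifth steps also appear in [HMP04]. The two uses of (1) replace the remainder of that proof. An empty $C_D$ needs no special treatment, since (1) holds for it as well.

## 5 The Cost of the Reductions

An implementation need not go around the whole cycle. The first equivalence in (1) gives a prediction from two consistency calls, which is the algorithm of [HMP04]. It gives a subset test from $|E|$ calls, where the test in [HMP04] uses up to $2|E|+1$. No reduction that works for every class can do better.

**Theorem 5.1** *Suppose a deterministic algorithm decides $C_D\subseteq C_E$ for every class $C$, and has access to $C$ only through consistency calls. For each $k\le 2^m$, it makes at least $k$ calls on some instance with $|E|=k$.*

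**Proof:** Take distinct examples $z_1,\dots,z_k$, and let $D=\emptyset$ and $E=\{(z_1,0),\dots,(z_k,0)\}$. The inclusion holds for the class $C^0=\{\emptyset\}$ and fails for each class $C^i=\{\emptyset,\{z_i\}\}$. A call gets different answers for $C^0$ and $C^i$ only if the concept $\{z_i\}$ fits the queried sample and the empty concept does not. The set of positive examples in that sample is then exactly $\{z_i\}$. So each call distinguishes $C^0$ from at most one $C^i$, and the run on $C^0$ needs $k$ calls. □

## 6 Final Remarks

The proof of Theorem 4.1 uses only that there are two labels and that any labeled example may be added to a sample. It therefore applies to any nonempty domain whose examples have finite encodings, for instance to halfspaces with rational examples. It also shows why the five problems belong together: each asks which of a short list of labels are forced, and each can decide whether a given label is forced.

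## References

[DM02] A. Darwiche and P. Marquis. A knowledge compilation map. *Journal of Artificial Intelligence Research*, 17:229–264, 2002.

[EIM02] T. Eiter, T. Ibaraki, and K. Makino. Decision lists and related Boolean functions. *Theoretical Computer Science*, 270:493–524, 2002.

[Hau88] D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36:177–221, 1988.

[HMP97] H. Hirsh, N. Mishra, and L. Pitt. Version spaces without boundary sets. In *Proceedings of AAAI-97*, 1997.

[HMP04] H. Hirsh, N. Mishra, and L. Pitt. Version spaces and the consistency problem. *Artificial Intelligence*, 156(2):115–138, 2004. Theorem numbers and comparisons refer to the manuscript of December 17, 2003.

[Mit82] T. M. Mitchell. Generalization as search. *Artificial Intelligence*, 18:203–226, 1982.

[Riv87] R. L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

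[SSN04] E. N. Smirnov, I. G. Sprinkhuizen-Kuyper, and G. I. Nalbantov. Unanimous voting using support vector machines. In *Proceedings of BNAIC 2004*, 2004.

## A Proof of Theorem 3.1

We start from the same list as [HMP04]:
$$g=(u_1,1),(v_1,1),\dots,(u_n,1),(v_n,1),\ (\overline{x_1},0),(\overline{y_1},1),\dots,(\overline{x_{n-1}},0),(\overline{y_{n-1}},1),\ (x_n,1),(y_n,1),\ 0.$$
It accepts every $p_i$ and rejects every $q_i$. We show that $g\in G$, count its symmetric copies, and obtain $S$ by duality. The first step looks at the earliest rule that fires on a set of examples, a device taken from the analysis of Rivest's greedy algorithm [Riv87].

Let $Q_k$ be the subcube of examples that reach the rule of $g$ testing $x_k$. On $Q_k$, all $u$- and $v$-variables are 0, and $x_i=y_i=1$ for $i<k$. The variables $x_i,y_i$ with $i\ge k$ are *free*. The list $g$ accepts these points of $Q_k$:

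- the point $a$ with every free variable equal to 1;
- for $k<n$, the point $e_k$ with $x_k=1$ and every other free variable equal to 0.

**Maximality.** Suppose that a 1-decision list $h\supseteq g$ fits the sample and accepts some $w\notin g$. Only $q_n$ reaches the default of $g$, and $h$ rejects $q_n$. So $g$ rejects $w$ by a rule $(\overline{x_k},0)$ with $k<n$. That is, $w$ lies in $Q_k$ and has $x_k=0$. Now $h$ accepts all of $A$ and rejects all of $B$, where
$$A=\{a,e_k,w\},\qquad B=\{q_k,\dots,q_n\}.$$

Both sets lie in $Q_k$. Every free variable takes both values on $A$, since it is 1 at $a$ and 0 at $e_k$ or $w$. It also takes both values on $B$, since it is 0 at exactly one member and $|B|\ge2$. Hence a test is true somewhere on $A$ if and only if it is true somewhere on $B$.

The first rule of $h$ whose test is true somewhere on $A\cup B$ therefore gives the same label to a point of $A$ and a point of $B$. This is a contradiction, so $g\in G$.

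**Counting.** Permuting the $n$ pairs $\{x_i,y_i\}$, or exchanging the two variables of a pair, preserves the sample and the class. Every copy of $g$ renamed in this way is thus in $G$. These renamings send $(x_1,\dots,x_{n-1})$ to
$$2n(2n-2)\cdots4=n!\,2^{n-1}$$
different sequences.

The sequence can be recovered from the concept. For $k<n$, the variable $x_k$ is the only free variable of $Q_k$ that equals 1 throughout $g\cap Q_k$, because $e_k$ rules out the others. The subcube $Q_1$ is the same for all copies, and $Q_k$ and $x_k$ determine $Q_{k+1}$. So different sequences give different concepts, and $|G|\ge n!\,2^{n-1}$.

**Duality.** Write an example as four blocks $(u,v,x,y)$, and let $\sigma(u,v,x,y)=(\overline x,\overline y,\overline u,\overline v)$. This involution exchanges $p_i$ and $q_i$. For a 1-decision list $c$, put $c^*(z)=1-c(\sigma(z))$. This is again a 1-decision list, obtained by substituting literals and flipping the output bits. The map $c\mapsto c^*$ is an involution of the version space that reverses inclusion. It carries $G$ onto $S$, so $|S|=|G|$. □

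The copies of $g$ and their duals are the lists exhibited in [HMP04], so the argument also proves Theorem A.1 there, which states that those lists lie in $G$ and $S$. That paper counts $n!\,2^n$ lists of each kind. They agree in pairs as functions, since the order of the last two rules is immaterial. This accounts for the factor of two and does not affect the $\Omega(n!\,2^n)$ bound.
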